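# Inadmissibility of nearest neighbour classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the $k$-nearest neighbour classifier is inadmissible. For every odd $k\ge15$ and every sample size $n\ge k+8$, there is a randomised classifier whose misclassification rate is no larger for any distribution, and is strictly smaller whenever the two populations overlap on an open set and differ there. In dimension $d\ge2$, the same holds for the optimally weighted and bagged nearest neighbour classifiers in large samples. We then ask how much can be gained under this constraint when $k$ has its optimal order $n^{4/(d+4)}$. For smooth populations the answer depends only on $d$. Asymptotically, nothing can be gained when $d=1$, and at most a constant factor in the excess risk when $d=2$. When $d\ge3$, there is a classifier that is never worse than the $k$-nearest neighbour classifier, for any distribution or sample size, and that has a strictly faster rate of convergence.

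*Key words and phrases.* Admissibility, classification, nearest neighbours, Stein phenomenon, weighted nearest neighbour classifiers.

## 1. Introduction

The $k$-nearest neighbour classifier of Fix and Hodges (1951) labels a point by a majority vote among the $k$ closest observations. It is typically used when little is known about the populations. A user who is offered a replacement will therefore want to know what happens if the assumptions behind the replacement are false.

Samworth (2012) found a replacement whose advantage is remarkably insensitive to the populations. With optimally decreasing weights on the neighbours, the excess risk, or *regret*, is asymptotically a fixed fraction of that of the best unweighted classifier, and this fraction depends only on the dimension $d$. The comparison requires smooth densities, a regular decision boundary and a sample size that is large for the populations in question. This paper asks whether an improvement can be guaranteed without any of these provisos.

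Our first result, Theorem 1, is that it can. There is a classifier $\tilde C_n$ such that
$$
R(\tilde C_n)\le R(\hat C^{\rm nn}_{n,k})\qquad\text{for every distribution,}\tag{1.1}
$$
with strict inequality for overlapping populations. Here $R$ is the misclassification rate and $\hat C^{\rm nn}_{n,k}$ is the $k$-nearest neighbour classifier. There is no remainder term in (1.1). The optimally weighted and bagged classifiers can be improved in the same sense. The proof uses a configuration of sixteen points on which a few decisions can be reversed so that the reduction in risk is a sum of squares.

The gain from this device alone is minute. Our main result, Theorem 2, is that it can be turned into a gain in the rate of convergence. If $d\ge3$ and $k\asymp n^{4/(d+4)}$, then (1.1) can be achieved for all $n$ by a classifier whose regret for smooth populations is smaller than $n^{-4/(d+4)}$ by a power of $n$. Thus more than the whole advantage of the optimal nonnegative weights is available at no cost elsewhere. Theorem 3 shows that this is impossible when $d\le2$. As in the normal means problem of Stein (1956), though for a different reason, the critical dimension is three.

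These are results about what is possible, and the classifiers are not proposed for practical use. They are randomised, and we have made no attempt to control their constants or their computational cost.

The admissibility of nearest neighbour classifiers was first discussed by Cover and Hart (1967), who showed that the 1-nearest neighbour classifier is not dominated by any other choice of $k$; see also Devroye, Györfi and Lugosi (1996). Later work has given expansions and bounds for the regret [Hall, Park and Samworth (2008), Chaudhuri and Dasgupta (2014)]. It has also given asymptotic improvements through weights of either sign [Samworth (2012), Okuno and Shimodaira (2020)] and through local choices of $k$ [Cannings, Berrett and Samworth (2020)]. We know of no earlier result of the form (1.1). There is no conflict with no-free-lunch theorems [Wolpert (1996)], which concern errors at points absent from the training sample.

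Several of our ideas have precedents. Under squared error loss, linear estimators with negative eigenvalues are inadmissible [Cohen (1966), Cline (1988)], and the sixteen-point configuration exploits a negative eigenvalue under 0–1 loss. Changing one label at a time among $n+1$ exchangeable points is the viewpoint of the one-inclusion graph of Haussler, Littlestone and Warmuth (1994). Pestov (2022) and Bousquet et al. (2022) obtained exact distribution-free inequalities of a different kind, namely monotonicity in $n$, by changing classifiers only on strong empirical evidence. Finally, the critical dimension arises where $n^{-4/(d+4)}$ crosses $n^{-2/3}$, the rate of aggregation of classifiers under the relevant margin condition [Lecué (2007)].

Section 2 states the results, and Sections 3 and 4 describe the classifiers. The theorems are proved in the Appendix.

## 2. Main results

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent, with common distribution $P$ on $\mathbb R^d\times\{-1,1\}$. Put
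$$
P_\pm(A)=\mathbb P(X\in A,\,Y=\pm1),\qquad \mu=P_++P_-,\qquad \psi=P_+-P_-,
$$
and let $\eta(x)=\mathbb E(Y\mid X=x)$. Distances are Euclidean, and $B(x,r)$ is the closed ball.

A *classifier* is a measurable rule that predicts a label from $x$, the training sample and possibly an independent random number. Its risk and regret over a Borel set $\mathcal R$ are
$$
R_{\mathcal R}(C)=\mathbb P\{C(X)\ne Y,\ X\in\mathcal R\},\qquad
\mathcal E_{\mathcal R}(C)=\int_{\mathcal R}|\eta(x)|\,\mathbb P\{C(x)\ne\operatorname{sgn}\eta(x)\}\,d\mu(x).
$$
The regret is the amount by which the risk exceeds that of the Bayes classifier. We drop the subscript when $\mathcal R=\mathbb R^d$.

Let $Y_{(i)}$ be the label of the $i$th closest observation to $x$, with ties broken by index. The weighted nearest neighbour classifier returns the sign of $\sum_i w_iY_{(i)}$. The classifier $\hat C^{\rm nn}_{n,k}$ returns the sign of $Y_{(1)}+\dots+Y_{(k)}$. We take $k$ to be odd throughout, so that this vote is never tied.

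**Theorem 1.** *Let $\hat C_n$ be one of the following:*

*(a) the $k$-nearest neighbour classifier, where $d\ge1$ and $15\le k\le n-8$;*

*(b) a weighted nearest neighbour classifier, where $d\ge2$, $w_1>0$,*
$$
\max_{i<n}|w_i-w_{i+1}|\le w_1/1000\qquad\text{and}\qquad\sum_{i>n/4}|w_i|\le w_1/10 .
$$
*Then there is a classifier $\tilde C_n$ with $R(\tilde C_n)\le R(\hat C_n)$ for every $P$. The inequality is strict if there is an open set, contained in the supports of both $P_+$ and $P_-$, on which these two measures differ.*

The optimal weights of Samworth (2012) are proportional to $\int_{i-1}^i\{1-(t/k^*)^{2/d}\}_+\,dt$, so they satisfy (b) once $k^*$ is large and at most $n/4$. The bagged weights $\{1-(i-1)/n\}^m-(1-i/n)^m$ satisfy (b) for large $n$ if $m/\log n\to\infty$ and $m/n\to0$.

Some restriction on $k$ is needed. Suppose that $C$ is never worse than the 1-nearest neighbour classifier. Let $P$ put masses $p_1,\dots,p_{n+1}$ on distinct points with deterministic labels. On average over all labellings, any classifier errs with probability $1/2$ at a point absent from the sample, and the 1-nearest neighbour classifier makes no other errors. The two risks must therefore agree for every labelling and all masses. Comparing coefficients of $p_1\cdots p_{n+1}$ shows that the two losses agree when summed over all orderings of $n+1$ distinct points. Hence the risks are equal whenever $\mu$ has no atoms. We do not try to find the smallest $k$ for which Theorem 1 holds.

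To measure the size of the possible gain, fix a closed ball $\mathcal R$. Call $P$ *regular* if the following conditions hold.

**(R.1)** On an open set containing $\mathcal R$, the measures $P_+$ and $P_-$ have positive, three times continuously differentiable densities.

**(R.2)** The set $\mathcal S=\{x\in\mathcal R:\eta(x)=0\}$ is nonempty. The gradient $\dot\eta$ does not vanish on $\mathcal S$, and is not normal to $\partial\mathcal R$ at any point of $\mathcal S\cap\partial\mathcal R$.

Condition (R.2) is the geometric assumption of Samworth (2012). Condition (R.1) strengthens his smoothness assumption, in particular by one derivative. For regular $P$ and $k\asymp n^{4/(d+4)}$, the regret $\mathcal E_{\mathcal R}(\hat C^{\rm nn}_{n,k})$ has exact order $n^{-4/(d+4)}$.

**Theorem 2.** *Let $d\ge3$ and $k=k_n\asymp n^{4/(d+4)}$. There are classifiers $\tilde C_n$, equal to $\hat C^{\rm nn}_{n,k}$ outside $\mathcal R$, such that*
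$$
R_{\mathcal R}(\tilde C_n)\le R_{\mathcal R}(\hat C^{\rm nn}_{n,k})\qquad\text{for every $n$ and every $P$},\tag{2.1}
$$
*and such that, for every regular $P$,*
$$
\frac{\mathcal E_{\mathcal R}(\tilde C_n)}{\mathcal E_{\mathcal R}(\hat C^{\rm nn}_{n,k})}=O\bigl(n^{-1/\{12(d+4)\}}\bigr).\tag{2.2}
$$

Since the two classifiers agree outside $\mathcal R$, (2.1) also gives (1.1). The distribution in (2.1) is arbitrary. It may be singular or noiseless, and it may be chosen for the given $n$ with full knowledge of $\tilde C_n$. The exponent in (2.2) has not been optimised, but the restriction on $d$ is sharp.

**Theorem 3.** *Let $d\le2$ and $k\asymp n^{4/(d+4)}$, and let $\tilde C_n$ be any classifiers satisfying (2.1). For every regular $P$, the limit inferior of the ratio in (2.2) is positive if $d=2$, and is at least $1$ if $d=1$.*

For $d=1$, the optimal weights have limiting regret ratio $0.943$. By Theorem 3, a classifier that secures any fixed part of this gain must lose to $\hat C^{\rm nn}_{n,k}$ for some distribution. We do not know whether a constant factor can be gained when $d=2$.

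The role of the dimension can be seen as follows. Write
$$
h=n^{-1/(d+4)},\qquad\text{so that}\qquad k\asymp nh^d=h^{-4}.
$$
The regret of $\hat C^{\rm nn}_{n,k}$ comes from a layer of width $h^2$ around $\mathcal S$, where $\eta$ is of order $h^2$. Correcting these errors would be harmful if the sign of $\eta$ were reversed on the layer. The information available to exclude such a reversal is of order $nh^6=h^{2-d}$, which diverges exactly when $d\ge3$.

This does not explain (2.1), because every test sometimes errs. The substance of Theorem 2 is that the improvement in Theorem 1 can be arranged to pay for these errors under every distribution.

## 3. An exact improvement

Let $A_1,A_2,A_3$ be disjoint Borel sets. Consider sixteen labelled points, with four in $A_1$, eight in $A_2$ and four in $A_3$. Let $2t_j$ be the sum of the labels in $A_j$, and put
$$
F_1=t_1+t_2+1,\qquad F_2=t_1+t_2+t_3,\qquad F_3=t_2+t_3-1.
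$$

A list of $n-15$ labelled points is a *frame* for a classifier $\hat C_n$ if it has the following property, for all positions and labels of the sixteen points. Take any one of the sixteen, lying in $A_j$ with label $y$, and classify it using the other fifteen, in any order, followed by the list. Then the result is $\operatorname{sgn}(2F_j-y)$. In particular, the point is misclassified if $F_j=0$.

**Lemma 4.** *Let $E$ be a Borel set of frames, and let $D\subseteq A_2$ be Borel. Put*
$$
u=P_+(A_1)^2P_-(A_2)^3P_+(A_3)^2,\qquad v=P_-(A_1)^2P_+(A_2)^3P_-(A_3)^2 .
$$
*There is a classifier $C'$, equal to $\hat C_n$ outside $A_1\cup A_2\cup A_3$, such that for every $P$,*
$$
R(\hat C_n)-R(C')=\frac{P^{n-15}(E)}{30}\Bigl[\{uP_-(D)-vP_+(D)\}^2+P_+(D)P_-(D)(u-v)^2\Bigr].\tag{3.1}
$$
*The term in square brackets is at least $u^2\psi(D)^2/2$ if $\psi(D)\le0$, and at least $v^2\psi(D)^2/2$ if $\psi(D)\ge0$.*

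*Proof.* Take sixteen slots, assigned to $A_1$ four times, $A_2$ six times, $D$ twice and $A_3$ four times. For a labelling $\ell$ of the slots, let $p(\ell)$ be the product of the sixteen corresponding values of $P_\pm$. A *move* $\ell\to\ell'$ reverses the label $y$ of one slot whose set lies in an $A_j$ with $F_j=0$.

To a move we attach a modification of $\hat C_n$. Suppose that $x$ lies in the set of the chosen slot, that the first fifteen observations match the other slots in set and label, and that the remaining observations form a list in $E$. Then $\hat C_n$ predicts $-y$, and we predict $y$ instead. Otherwise we change nothing. This lowers the risk by exactly $P^{n-15}(E)\{p(\ell)-p(\ell')\}$.

In terms of $(t_1,t_2,t_3)$, each arrow below is a move:
$$
\begin{aligned}
(2,-4,2)&\to(2,-3,2)\to(1,-3,2)\to(1,-2,2)\to(0,-2,2)\\
&\to(0,-1,2)\to(0,-1,1)\to(0,0,1)\to(0,0,0).
\end{aligned}
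$$
Use a slot assigned to $D$ for the first move, and for no other. The map $(t_1,t_2,t_3)\mapsto(-t_3,-t_2,-t_1)$ gives a second path of moves, from $(-2,4,-2)$ to $(0,0,0)$.

The initial values of $p$ on the two paths are $u^2P_-(D)^2$ and $v^2P_+(D)^2$, and both final values are $uvP_+(D)P_-(D)$. The sixteen differences therefore add up to the first term in square brackets in (3.1). If the first move of each path is omitted, the fourteen remaining differences add up to the second term. Let $C'$ apply one of these thirty modifications, chosen uniformly at random.

For the last claim, suppose that $P_+(D)\le P_-(D)$, and square the identity
$$
-u\psi(D)=\{uP_-(D)-vP_+(D)\}-(u-v)P_+(D).
$$
The other case is symmetric. $\square$

For $\hat C^{\rm nn}_{n,k}$ we always use the following set $E=E(A_1,A_2,A_3)$. A list belongs to $E$ if it has sublists $I_1,I_2,I_3$, possibly overlapping, such that:

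- their sizes are $k-11$, $k-15$, $k-11$, and their label sums are $2$, $0$, $-2$;
- for each $j$, the supremum of the distances from points of $A_j$ to points of $I_j$ or of $\bigcup_{|l-j|\le1}A_l$ is less than the infimum of their distances to the other points of the list and the remaining $A_l$.

This set is open. Each of its members is a frame, because the $k$ votes cast at a point of $A_j$ add up to $2F_j-y$.

Here is an example. Let $e$ be a unit vector, and suppose that $A_j\subseteq B(z+(j-2)re,\,r/50)$. A *standard frame* consists of:

- $(k-15)/2$ points of each label in $B(z,r/50)$;
- three positive points and one negative point in $B(z-\frac52re,\,r/50)$;
- one positive point and three negative points in $B(z+\frac52re,\,r/50)$;
- $n-k-8$ points outside $B(z,3r)$.

The suprema in the definition of $E$ are then at most $1.54r$ and the infima at least $1.96r$. Hence every standard frame belongs to $E$.

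## 4. Faster rates at no cost

We now construct the classifier of Theorem 2. Take $\mathcal R$ to be the unit ball. The construction is used for $n\ge n_0$, where $n_0$ depends only on $d$ and the sequence $(k_n)$. For smaller $n$ we set $\tilde C_n=\hat C^{\rm nn}_{n,k}$. The letters $c$ and $C$ denote positive constants whose values may change.

Divide $\mathbb R^d$ into cubes of side $s$, called *blocks*, where $ns^d=k/\log^2n$. A block is *inner* if it lies in $\mathcal R$. It is *outer* if it is not inner but is within distance $s\log^5n$ of $\mathcal R$. A *type* is either an inner block together with a label, or an outer block regardless of label.

Divide the inner blocks into equal cubes, called *cells*, of diameter between $n^{-4}/2$ and $n^{-4}$. There are at most $n^C$ cells. Write $[A]$ for the union of the cells whose centres lie in $A$. The *record* of an observation is its cell and label if it lies in an inner block, its block if it lies in an outer block, and a blank otherwise.

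**The first component.** Choose uniformly at random a quadruple $(A_1,A_2,A_3,D)$, where the $A_j$ are disjoint nonempty sets of the form $[B(x,r)]$ and $D$ is a cell in $A_2$. By Sauer's lemma there are at most $n^C$ quadruples. Let $\hat C^{(1)}$ apply Lemma 4 to $\hat C^{\rm nn}_{n,k}$ with this choice, and put
$$
\Gamma(P)=R(\hat C^{\rm nn}_{n,k})-R(\hat C^{(1)}).
$$
Then $\Gamma(P)$ is nonnegative, and is at least $n^{-C}$ times the right-hand side of (3.1) for any one quadruple.

**The second component.** Put
$$
\alpha=h^{1/5},\quad \delta=h^{1/11},\quad b=n^{-1/(d+6)},\quad J=\lceil h^{-2/3}\rceil,\quad L=h^{-3/4},\quad K=kh^{-1/3}.
$$
Call the last $\lfloor\alpha n\rfloor$ observations the *validation sample*. The *pilot sample* consists of the other observations that lie in cells, each moved to the centre $\bar X_i$ of its cell.

Fix a Lipschitz kernel $\kappa$ supported in the unit ball, with integral one and with vanishing first and second moments. For $x$ in a cell with centre $\bar x$, let
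$$
g(x)=\operatorname{sgn}\sum_{\rm pilot}Y_i\,\kappa\bigl((\bar X_i-\bar x)/b\bigr),\qquad\operatorname{sgn}0=0 .
$$
Let $V'(x)$ be the sum of the labels of the $k$ pilot points nearest to $\bar x$, or zero if there are fewer than $k$. Let $T$ be the union of the cells contained in $B(0,1-2b)$ on which $gV'\le-\delta\sqrt k$. This is where we propose to overrule the nearest neighbour vote.

We also need a measure of fit. Let $\mathcal V$ consist of the sets $[A]\times\{y\}$, where $A$ is an intersection of at most three balls, complements of balls or half-spaces. Then $|\mathcal V|\le n^C$. Define a pseudometric $\Delta$ by
$$
\Delta(P,P')^2=n\max\sum_{i=1}^J\bigl\{P(U_i)^{1/2}-P'(U_i)^{1/2}\bigr\}^2,
$$
where the maximum is over disjoint $U_1,\dots,U_J\in\mathcal V$. Let $\hat P$ be the empirical distribution of the whole sample, and put $N_-=\lceil k/\log^3n\rceil$ and $N_+=\lfloor k/\log n\rfloor$.

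Let $G$ be the event that the following five conditions hold.

**(G.1)** Every type occurs at least $N_-+2$ and at most $N_+$ times.

**(G.2)** $\sum_Q\bigl|\sum_{i:X_i\in Q}Y_i\bigr|\ge n/\log n$, where $Q$ ranges over the inner blocks.

**(G.3)** The number $N_T$ of validation points in $T$ is positive, and the sum of $Y_ig(X_i)$ over these points is at least $(2LN_T)^{1/2}$.

**(G.4)** For every sample with the same records as the observed one, $\hat C^{\rm nn}_{n,k}=-g$ on $T$.

**(G.5)** For all $t\in[L,K]$, every distribution $P'$ with $\Delta(P',\hat P)^2\le t$ satisfies $\Gamma(P')\ge e^{-t/4}$. The same holds when all labels in the sample are reversed.

Let $\hat C^{(2)}(x)=g(x)$ if $G$ occurs and $x\in T$, and let $\hat C^{(2)}(x)=\hat C^{\rm nn}_{n,k}(x)$ otherwise. Finally, $\tilde C_n$ uses $\hat C^{(1)}$ with probability $1/n$ and $\hat C^{(2)}$ otherwise.

Condition (G.3) tests whether the change is beneficial, and (G.5) tests whether $\Gamma(P)$ is large enough to cover a mistake. The other conditions deal with distributions for which $\Gamma(P)$ is extremely small or zero. Note that $G$, $T$ and $g$ are functions of the records alone. Reversing all labels preserves $G$ and $T$, and changes the sign of $g$.

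## Appendix

### Proof of Theorem 1

(a) Apply Lemma 4 with $A_j=B(z+(j-2)re,\,r/50)$, for a fixed $e$, all rational $z$ and $r$, and all rational cubes $D\subseteq A_2$. Let $\tilde C_n$ be a mixture giving positive probability to each of these countably many classifiers. By (3.1), its risk never exceeds that of $\hat C_n$.

Suppose that $O$ is an open set as in the theorem, and take a point of $O$ in the support of $|\psi|$. Every neighbourhood of this point contains a rational cube $D$ with $\psi(D)\ne0$. With $z$ close to the point and $r$ small, $u$ and $v$ are positive and the standard frames have positive probability. So one of the gains (3.1) is positive.

(b) Rescale so that $w_1=1$. The assumptions force $n>3000$. Let $k$ be the least odd integer with $k\ge n/4$. In a coordinate plane, take $A_1,A_2,A_3$ to be small balls about $(-1,0)$, $(0,0)$ and $(1,0)$. Give them respectively $k-11$, $k-15$ and $k-11$ distinct *satellites*, of the form $(-1-t,0)$, $(0,t)$ and $(1+t,0)$ with $1.2\le t\le1.3$. Put the rest of the list outside $B(0,3)$.

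The $k$ nearest neighbours of one of the sixteen points, in $A_j$, are then the 11 or 15 others in $\bigcup_{|l-j|\le1}A_l$, followed by the satellites of $A_j$ in a fixed order. This remains true if each satellite moves within a small ball.

Label the first two satellites of $A_1$ with $+1$, and the first two of $A_3$ with $-1$. Group all remaining satellites into consecutive pairs with opposite labels. Each pair contributes at most $1/1000$ in absolute value to the weighted vote at its own $A_j$. Orienting the pairs one at a time keeps their total contribution within the same bound.

The first fifteen weights are within $0.015$ of one, and ranks beyond $k$ contribute at most $0.1$. The weighted vote therefore differs from the odd integer $2F_j-y$ by less than one, so these lists are frames. Now use rational translates and dilates of this configuration, as in (a). $\square$

### Proof of Theorem 2

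Step 1 gives a lower bound on $\Gamma$ that needs no regularity, and Step 2 deduces (2.1). Constants in these two steps do not depend on $P$. Step 3 gives a much larger lower bound on $\Gamma$ near a regular distribution, and Step 4 describes the nearest neighbour vote under such a distribution. Step 5 combines these to prove (2.2). Throughout, $n$ is large.

We use the method of types [Cover and Thomas (2006), Theorem 11.1.4]. Given a partition into $m$ sets with probabilities $p$, the empirical frequencies of $n$ observations take a given possible value $q$ with probability between $(n+1)^{-m}e^{-n{\rm KL}(q,p)}$ and $e^{-n{\rm KL}(q,p)}$. Moreover,
$$
\sum_i(q_i^{1/2}-p_i^{1/2})^2\le{\rm KL}(q,p)\le\sum_i(q_i-p_i)^2/p_i .
$$
A union bound therefore gives, for every $P$ and $t$,
$$
\mathbb P\{\Delta(\hat P,P)^2\ge t\}\le n^{CJ}e^{-t}.\tag{A.1}
$$
Note that $J\log n=o(L)$. We also put $\Lambda=k\log^{4d+2}n$, so that $\Lambda=o(K)$ and $\Lambda=o(n/\log^2n)$.

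***Step 1.*** Suppose that every type $\tau$ has positive probability $p_\tau$. Let $Q$ be an inner block with centre $z$. Put $r_1=C_0s$, with $C_0$ a large constant, and $r_2=s\log^4n$. Let $W'$ and $W=W_Q$ be the unions of the blocks meeting $B(z,3r_1)$ and $B(z,3r_2)$ respectively. Write $\varepsilon'=1-\mu(W')$ and $\varepsilon=\varepsilon_Q=1-\mu(W)$, and define
$$
\pi_Q=\max\ \varepsilon^{\,n-2-N}\prod_{\tau\text{ in }W}p_\tau^{N_\tau},\qquad N=\sum_{\tau\text{ in }W}N_\tau,
$$
where the maximum is over integers $N_\tau\in[N_-,N_+]$. We show that
$$
\Gamma(P)\ge e^{-\Lambda}\pi_Q\,\psi(D)^2\qquad\text{for every cell }D\subseteq Q.\tag{A.2}
$$

Fix maximising counts, and let $N'$ be their total over the types in $W'$. Then $N'=O(k/\log n)$ and $N=O(k\log^{4d-1}n)$.

Choose a unit vector $e$ orthogonal to $z$. For $r\in\{r_1,r_2\}$, consider the five sets $[B(z+lre,\,r/100)]$ with $l\in\{0,\pm1,\pm\frac52\}$. The centres of these balls have norm at most $1+4r^2$, so each set contains at least $c(r/s)^d\ge1$ inner blocks. The middle set contains $Q$.

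Let $\rho$ be the least of the ten values of $P_\pm$ on these sets. Put $q_\pm=P_\pm(B(z,r/50))\ge\rho$ and $m=(k-15)/2$. By Lemma 4 and the standard frames, $\Gamma(P)\ge n^{-C}\beta(r)\psi(D)^2$, where
$$
\beta(r)=(q_+q_-)^m\rho^{22}\{1-\mu(B(z,3r))\}^{n-k-8}.
$$
It suffices to prove that $\max\{\beta(r_1),\beta(r_2)\}\ge2^{-k}\pi_Q$.

Let $a$ be the least probability of a type in $W'$. Put $\xi=\min(a,\varepsilon')$ and $\lambda=\varepsilon/\varepsilon'\le1$. Every type outside $W'$ has probability at most $\varepsilon'$, so $\pi_Q\le(\varepsilon')^{n-2-N'}\lambda^{n/2}$. Since $\beta(r_1)\ge a^{k+7}(\varepsilon')^n$, we obtain
$$
\beta(r_1)/\pi_Q\ge\xi^{2k}\lambda^{-n/2}.\tag{A.3}
$$

Now take $r=r_2$. The set and label attaining $\rho$ contain types outside $W'$ whose counts total more than $k+7$, and each of these types has probability at most $\rho$. Hence, for $0\le j\le k+7$,
$$
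\pi_Q\le a^{N_-}\rho^{\,j}(\varepsilon')^{n-2-N'-j}\lambda^{n-2-N}.
$$
If $\varepsilon'>1/2$, then $\xi=a$, and the choice $j=k+7$ gives
$$
\beta(r_2)/\pi_Q\ge a^{-N_-}(\varepsilon')^{N'+1}\lambda^N .
$$
If $\varepsilon'\le1/2$, then $q_+q_-\ge\rho/4$, because $W'\subseteq B(z,r_2/50)$. The choice $j=m+22$ then gives
$$
\beta(r_2)/\pi_Q\ge4^{-m}a^{-N_-}(\varepsilon')^{-(k-m-16-N')}\lambda^N,
$$
where $k-m-16-N'\ge N_-$. In both cases,
$$
\beta(r_2)/\pi_Q\ge2^{-k}\xi^{-N_-}\lambda^N.\tag{A.4}
$$

If $\lambda^N\ge\xi^{N_-}$, then (A.4) is the required bound. Otherwise $\lambda^{-n/2}\ge\xi^{-nN_-/(2N)}\ge\xi^{-2k}$, and (A.3) gives it. This proves (A.2).

***Step 2.*** Put $\theta=\int_Tg\,d\psi$, so that $|\theta|\le1$. By (G.4),
$$
H:=R(\hat C^{\rm nn}_{n,k})-R(\hat C^{(2)})=\mathbb E(\theta\mathbf 1_G).
$$
To prove (2.1) it is enough to show that $H\ge-\Gamma/n$, where $\Gamma=\Gamma(P)$. If some type has probability zero, then $\mathbb P(G)=0$. We may therefore assume that Step 1 applies.

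*Case 1: $\Gamma\ge e^{-L/4}$.* Condition on the pilot sample and on which validation points fall in $T$. If $\theta<0$, the summands in (G.3) are independent signs with negative mean. By Hoeffding's inequality, $-H\le e^{-L}\le\Gamma/n$.

*Case 2: $\Gamma=e^{-t/4}$ with $L<t\le K$.* Condition (G.5) forces $\Delta(P,\hat P)^2\ge t$. By (A.1), $\mathbb P(G)\le n^{CJ}e^{-t}\le\Gamma/n$.

In the remaining three cases, $\Gamma<e^{-K/4}$. We first record two bounds. Put $\sigma_Q=\mu(Q)^2\pi_Q$, and let $G_Q$ be the event that (G.1) holds for the types in $W_Q$. For counts allowed by (G.1), lowering the count of one type of $Q$ by two shows that
$$
\varepsilon_Q^{\,n-N}\prod_{\tau\text{ in }W_Q}p_\tau^{N_\tau}\le\sigma_Q .
$$
The multinomial coefficient is at most $n^N$, and the sum of $n^N$ over the allowed counts is at most $e^\Lambda$. Hence
$$
\mathbb P(G_Q)\le e^\Lambda\sigma_Q.\tag{A.5}
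$$
If one observation is fixed at an arbitrary value, the same argument, lowering a count by one, gives the bound $e^\Lambda\pi_Q$.

Call an inner block *tilted* if $|\psi(Q)|\ge\mu(Q)/n$. A tilted block has a cell with $|\psi(D)|\ge n^{-C}\mu(Q)$. By (A.2),
$$
\sigma_Q\le e^{2\Lambda}\Gamma\qquad\text{for every tilted }Q.\tag{A.6}
$$

*Case 3: there are tilted blocks $Q,Q'$ with $W_Q\cap W_{Q'}=\emptyset$.* Repeat the proof of (A.5) for the two sets together, using $1-\mu(W_Q)-\mu(W_{Q'})\le\varepsilon_Q\varepsilon_{Q'}$. This gives
$$
\mathbb P(G)\le e^{2\Lambda}\sigma_Q\sigma_{Q'}(\varepsilon_Q\varepsilon_{Q'})^{-\Lambda}.
$$
Since $\sigma_Q\le\varepsilon_Q^{n/2}$, we have $\varepsilon_Q^{-\Lambda}\le\sigma_Q^{-1/4}$, and similarly for $Q'$. By (A.6), $\mathbb P(G)\le e^{5\Lambda}\Gamma^{3/2}\le\Gamma/n$.

If Case 3 does not apply, there are $O(\log^{4d}n)$ tilted blocks. Fix any inner block $Q$. Condition on the blocks containing the observations, and on the labels in $W_Q$ and in the tilted blocks. Under (G.1), these blocks contribute $o(n/\log n)$ to the sum in (G.2). The labels in the other inner blocks are independent, with means at most $1/n$ in absolute value.

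Apply Hoeffding's inequality to each of the $2^{O(n\log^2n/k)}$ choices of signs for the block sums. With $\omega=\exp\{-n/(10\log^2n)\}$, we obtain
$$
\mathbb P\{\text{(G.1) and (G.2)}\}\le\omega\,\mathbb P(G_Q).\tag{A.7}
$$
This also holds if one observation is fixed.

*Case 4: Case 3 does not apply, but some $Q$ is tilted.* By (A.5)–(A.7), $\mathbb P(G)\le\omega e^{3\Lambda}\Gamma\le\Gamma/n$.

*Case 5: no block is tilted.* Here $\Gamma$ may vanish, so we need cancellation. Write
$$
H=\sum_D\psi(D)\,\mathbb E\phi_D,\qquad \phi_D=g(D)\mathbf 1_{\{D\subseteq T\}}\mathbf 1_G,\qquad\|\psi\|=\sum_D|\psi(D)|,
$$
where the sums are over cells. Let $P^-$ be $P$ with its labels reversed. The expectation of $\phi_D$ changes sign when $P$ is replaced by $P^-$. The distributions of one record under $P$ and $P^-$ are at $\ell_1$-distance $2\|\psi\|$.

Replace $P$ by $P^-$ one observation at a time. This shows that $|\mathbb E\phi_D|\le n\|\psi\|p^*$, where $p^*$ is the largest probability of (G.1) and (G.2) when one record is fixed and each other observation is drawn from $P$ or $P^-$.

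These two conditions depend only on types. As no block is tilted, type probabilities under $P$ and $P^-$ differ by factors of at most $1+3/n$. Hence $p^*\le e^3\omega e^\Lambda\pi_Q$ for every inner $Q$. Choose $Q$ to contain a cell that maximises $|\psi(D)|$. Then (A.2) gives
$$
|H|\le n\|\psi\|^2p^*\le n^C\omega e^{2\Lambda}\Gamma\le\Gamma/n .
$$
This proves (2.1).

***Step 3.*** From now on $P_0$ is a fixed regular distribution, with marginal $\mu_0$, marginal density $f$ and regression function $\eta$. Constants may depend on $P_0$. We show that, for all $t\in[L,K]$ and all $P$,
$$
\Delta(P,P_0)^2\le4t\quad\Longrightarrow\quad\Gamma(P)\ge e^{-t/4}.\tag{A.8}
$$

Put $\nu=4t/J$ and $w=C_1\{(\nu h/k)^{1/3}+(\nu/k)^{1/2}\}$, with $C_1$ a large constant. Uniformly in $t$, we have $w\to0$, $h^2=o(w)$ and
$$
kw^2\le C(t^{2/3}h^{-2/9}+t/J)=o(t).\tag{A.9}
$$

By (R.2), a fixed compact subset of the interior of $\mathcal R$ contains $J$ points $z$ with $\eta(z)=-w$, at mutual distances at least $ch^{2/3}$. For each of them, define $r\asymp h$ by $nf(z)\operatorname{vol}B(z,3r/2)=k$. The balls $B(z,3r)$ are disjoint. By the definition of $\Delta$, one of these points $z$ satisfies
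$$
\bigl|\{nP(U)\}^{1/2}-\{nP_0(U)\}^{1/2}\bigr|\le\nu^{1/2}\quad\text{for all }U\in\mathcal V\text{ with }U\subseteq B(z,3r)\times\{-1,1\}.\tag{A.10}
$$

Take a unit vector $e$ orthogonal to $\dot\eta(z)$. For $j=1,2,3$, let
$$
S_j=\bigl[\{x\in B(z+(j-2)re,\,r/100):|\dot\eta(z)^T(x-z)|\le w/4\}\bigr].
$$
On $S_j$ we have $-3w/2\le\eta\le-w/2$. Also $M_j:=n\mu_0(S_j)\ge ck\min(1,w/h)$, so $M_jw^2\ge cC_1^2\nu$, with $c$ independent of $C_1$.

For $C_1$ large, (A.10) shows that $nP_\pm(S_j)$ differs from its value under $P_0$ by at most $M_jw/10$. Consequently $P_+(S_1)$, $P_+(S_3)$ and $P_-(S_2)-P_+(S_2)$ are all at least $1/n$. There are therefore cells $D_j\subseteq S_j$ with
$$
P_+(D_1),\quad P_+(D_3),\quad P_-(D_2)-P_+(D_2)\ \ge\ n^{-C}.
$$
Lemma 4, with $A_j=D_j$ and $D=D_2$, gives $\Gamma(P)\ge n^{-C}P^{n-15}(E)$.

It remains to bound the probability of a frame. Consider the ball about the centre of $D_j$ with $\mu_0$-measure $k/n$. Its radius is $\{3/2+o(1)\}r$. By the pigeonhole principle, we may increase the radius by at most $1/n$ so that the *shell* of points within $3n^{-4}$ of its boundary has probability at most $1/n$ under $P$. Call the resulting ball $B_j$.

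A Taylor expansion about the centre of $B_j$, followed by (A.10), gives
$$
nP_\pm(B_j)=k/2+O(kw).
$$
Since $d\ge2$, the *private part* of $B_j$, which lies outside the other two balls, has volume of exact order $h^d$. By (A.10), its $P_+$- and $P_-$-measures have exact order $k/n$.

Partition $\mathbb R^d\times\{-1,1\}$ into at most sixteen sets. One is the union of the shells. Up to fourteen are the regions into which the balls divide their union, with shells removed, each paired with a label. The last is the remainder.

Prescribe counts for $n-15$ observations as follows. The shells are empty. Each set that is shared by two or more balls receives the integer part of its expected count. The private parts receive the counts needed for $B_1,B_2,B_3$ to contain $k-11$, $k-15$, $k-11$ points with label sums $2$, $0$, $-2$. These counts differ from their expectations by $O(kw)$, and so are nonnegative.

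The ball $B_j$ contains $D_l$ exactly when $|l-j|\le1$, so every list with the prescribed counts belongs to $E$. The sum of $(\text{count}-\text{mean})^2/\text{mean}$ over the partition is $O(1+kw^2)$. By the method of types, $P^{n-15}(E)\ge n^{-C}e^{-Ckw^2}$. Now (A.9) gives (A.8).

***Step 4.*** Let the sample come from $P_0$. This step is valid for all $d\ge1$. For $x\in\mathcal R$, let $B_x$ be the ball about $x$ with $\mu_0(B_x)=k/n$, and put
$$
V(x)=\sum_{i=1}^kY_{(i)},\qquad V^\circ(x)=\sum_{i=1}^nY_i\mathbf 1_{\{X_i\in B_x\}}.
$$
By a Taylor expansion and symmetry, the $\mu_0$-average of $\eta$ over any ball or annulus about $x$ of radius $O(h)$ is $\eta(x)+O(h^2)$. Thus $V^\circ(x)$ has mean $k\eta(x)+O(\sqrt k)$ and variance $k\{1+o(1)\}$. By the Berry–Esseen theorem, its standardised distribution function is within $O(k^{-1/2})$ of the normal one, uniformly in $x$.

We use the relative Vapnik–Chervonenkis inequality [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. For a class of sets of finite VC dimension, with probability at least $1-n^{-2}$, every set with expected count $M$ has a count within $C\{(M\log n)^{1/2}+\log n\}$ of $M$. Apply this to balls and annuli, for each label, in the whole sample and in its two parts. We obtain an event $\Omega$ of probability $1-O(n^{-2})$ on which, for all $x\in\mathcal R$,
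$$
|V^\circ(x)-k\eta(x)|\le C(k\log n)^{1/2},\qquad
|V(x)-V^\circ(x)|\le C(\alpha k\log n)^{1/2}+C\alpha k|\eta(x)|.\tag{A.11}
$$
For the second bound, note that the ball through the $k$th neighbour has measure $\{1+O(\alpha)\}k/n$. So $V-V^\circ$ is, up to sign, a sum of labels over an annulus with expected count $O(\alpha k)$.

The second bound also holds if the validation sample is omitted when computing $V$. The only further term is then a sum over the validation points in $B_x$, whose expected number is $O(\alpha k)$. The bound is also unaffected if $x$ and the observations are moved by at most $n^{-4}$ before the neighbours are selected, since only $O(\log n)$ observations lie within $O(n^{-4})$ of the relevant sphere.

Bernstein's inequality, the normal approximation and (A.11) now give
$$
\begin{aligned}
\mathbb P\{\operatorname{sgn}V(x)\ne\operatorname{sgn}\eta(x)\}&\le Ce^{-ck\eta(x)^2}+O(n^{-2})&&\text{for all }x\in\mathcal R,\\
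\mathbb P\{\operatorname{sgn}V(x)\ne\operatorname{sgn}\eta(x)\}&\ge c&&\text{if }|\eta(x)|\le2h^2 .
\end{aligned}\tag{A.12}
$$
By (R.2), for small $a$ the subsets $\{|\eta|\le a\}$ and $\{a\le\eta\le2a\}$ of $\mathcal R$ have measure of exact order $a$. They meet any ball of radius $O(h)$ in measure $O(ah^{d-1})$. In particular, $\mathcal E_{\mathcal R}(\hat C^{\rm nn}_{n,k})\asymp h^4$.

***Step 5.*** Let $d\ge3$. After normalisation, the kernel sum defining $g$ estimates $\eta f$ on $B(0,1-2b)$ with bias $O(b^3)$. By Bernstein's inequality and a union bound over cells, its stochastic error is uniformly $O(b^3\log^{1/2}n)$ with probability $1-O(n^{-2})$. Since $b^3\le h^{7/3}$, we may assume that on $\Omega$ we have $g=\operatorname{sgn}\eta$ at all points of this ball with $|\eta|\ge h^{9/4}$.

Let $\mathcal L=\{x\in\mathcal R:|\eta(x)|\le C_2h^2\log^{1/2}n\}$, with $C_2$ large. On $\Omega$, (A.11) shows that $T\subseteq\mathcal L$, and that $\hat C^{\rm nn}_{n,k}$ agrees with the Bayes classifier on $\mathcal R\setminus\mathcal L$. On $\mathcal L\cap B(0,1-2b)$, both $V$ and $V'$ are within $o(\delta\sqrt k)$ of $V^\circ$. So is the vote computed from any sample with the same records. Hence (G.4) holds on $\Omega$.

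Conditions (G.1) and (G.2) hold with probability $1-O(n^{-2})$. This is because all types have expected counts of exact order $k/\log^2n$, and $\eta$ is bounded away from zero on some ball in $\mathcal R$. By (A.1), $\Delta(\hat P,P_0)^2\le L$ with probability $1-O(n^{-2})$. The triangle inequality and (A.8), applied to $P_0$ and to its label reversal, then give (G.5).

For (G.3), let
$$
\Xi=\mu_0\{x\in B(0,1-3b):h^2\le\eta(x)\le2h^2,\ V^\circ(x)\le-\sqrt k\}.
$$
By Step 4, $\mathbb E\Xi\ge ch^2$. The observations in a set of probability $p$ form a point process within total variation distance $p$ of a Poisson process [Barbour and Hall (1984)]. So events determined by $V^\circ(x)$ and $V^\circ(x')$ have covariance $O(h^d)$ when $B_x$ and $B_{x'}$ are disjoint. The remaining pairs $(x,x')$ in the layer have measure $O(h^{d+3})$. Thus $\operatorname{Var}\Xi=O(h^{d+3})$, and $\Xi\ge ch^2$ with probability $1-O(h^{d-1})$.

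On $\Omega$, the set defining $\Xi$ lies in $T$, and the points where $g\eta<0$ contribute $O(h^{9/2})$ to $\theta$. Therefore, with probability $1-O(h^2)$,
$$
\theta\ge ch^4\qquad\text{and}\qquad\mu_0(T)\le Ch^2\log^{1/2}n .
$$
These inequalities concern only the pilot sample. Given them, Bernstein's inequality shows that, with probability $1-O(n^{-2})$, the sum in (G.3) is at least $c\alpha nh^4$ and $N_T\le C\alpha nh^2\log^{1/2}n$. Since $d\ge3$,
$$
\alpha nh^6/\log^{1/2}n\ \ge\ h^{-4/5}/\log^{1/2}n\ \gg\ L,
$$
so (G.3) holds. We conclude that $\mathbb P(G^c)=O(h^2)$.

On $\Omega$, the classifier $\hat C^{(2)}$ can disagree with the Bayes classifier in $\mathcal R$ only on $\mathcal L$, and $\int_{\mathcal L}|\eta|\,d\mu_0=O(h^4\log n)$. So $G^c\cup\Omega^c$ contributes $O(h^6\log n)$ to its regret. On $G\cap\Omega$, a disagreement at $x\in\mathcal L$ requires one of the following.

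- $|\eta(x)|<h^{9/4}$. These points contribute $O(h^{9/2})$.
- $\|x\|>1-3b$. By the last part of (R.2), these points contribute $O(bh^4\log n)$.
- $g(x)V(x)<0$ and $g(x)V'(x)>-\delta\sqrt k$. Then $|V^\circ(x)|\le2\delta\sqrt k$, which has probability $O(\delta)$. The contribution is $O(\delta h^4\log n)$.

The use of $\hat C^{(1)}$ adds at most $1/n$. Hence $\mathcal E_{\mathcal R}(\tilde C_n)=O(h^{4+1/12})$, which proves (2.2). $\square$

### Proof of Theorem 3

Let $P_0$ be regular, fix $A\ge2$, and let $\mathcal L_A=\{x\in\mathcal R:|\eta(x)|\le Ah^2\}$. Obtain $P_n$ from $P_0$ by replacing $\eta$ with $-\eta$ on $\mathcal L_A$. Write $\mathbb E_0$ and $\mathbb E_n$ for expectations under the two distributions.

The chi-squared divergence of $P_n$ from $P_0$ is $O(h^6)$. Since $nh^6=h^{2-d}$, the divergence $\chi_n^2$ between the laws of the two samples is bounded if $d=2$, and tends to zero if $d=1$.

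For a classifier $C$, put
$$
Z(C)=h^{-4}\int_{\mathcal L_A}|\eta(x)|\,\mathbb P\{C(x)\ne\operatorname{sgn}\eta(x)\mid\text{sample}\}\,d\mu_0(x),
$$
and let $Z'(C)$ be the same expression over $\mathcal R\setminus\mathcal L_A$. The variable $Z(C)$ is bounded by a constant multiple of $A^2$. Under $P_n$, the risk $R_{\mathcal R}(C)$ equals $h^4\,\mathbb E_n\{Z'(C)-Z(C)\}$ plus a term that does not depend on $C$. So (2.1), applied to $P_n$, implies
$$
\mathbb E_nZ(\tilde C_n)\ge\mathbb E_nZ(\hat C^{\rm nn}_{n,k})-\mathbb E_nZ'(\hat C^{\rm nn}_{n,k}).\tag{A.13}
$$

Couple the two samples so that they have the same features, and so that a label at $x\in\mathcal L_A$ differs with probability $|\eta(x)|$. A ball of radius $O(h)$ contains on average $O(nh^{d+3})=O(h^{-1})$ differing labels. By the relative Vapnik–Chervonenkis inequality, the two votes differ by $O(h^{-1})=o(\sqrt k)$, uniformly on $\mathcal R$, with probability $1-O(n^{-2})$.

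It follows that, for large $n$, (A.12) also holds under $P_n$, with the original $\eta$ and with $c$ and $C$ independent of $A$. Under either distribution, therefore,
$$
\liminf_n\mathbb EZ(\hat C^{\rm nn}_{n,k})\ge c,\qquad\limsup_n\mathbb EZ'(\hat C^{\rm nn}_{n,k})\le\epsilon(A),
$$
where $\epsilon(A)\to0$ as $A\to\infty$.

If $d=2$, choose $A$ with $\epsilon(A)<c$. By (A.13), $\mathbb E_nZ(\tilde C_n)$ is bounded away from zero. The Cauchy–Schwarz inequality gives
$$
\{\mathbb E_nZ(\tilde C_n)\}^2\le(1+\chi_n^2)\,\mathbb E_0Z(\tilde C_n)^2\le C(1+\chi_n^2)A^2h^{-4}\mathcal E_{\mathcal R}(\tilde C_n),
$$
where the regret is computed under $P_0$. This proves the claim for $d=2$.

If $d=1$, then $\mathbb E_nZ(C)-\mathbb E_0Z(C)\to0$ uniformly in $C$. Hence (A.13) gives
$$
h^{-4}\mathcal E_{\mathcal R}(\tilde C_n)\ge h^{-4}\mathcal E_{\mathcal R}(\hat C^{\rm nn}_{n,k})-2\epsilon(A)-o(1).
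$$
Letting $n\to\infty$ and then $A\to\infty$ completes the proof. $\square$

## References

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* **95** 473–480.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S. and Stemmer, U. (2022). Monotone learning. In *Proc. 35th Conference on Learning Theory*.

Cannings, T. I., Berrett, T. B. and Samworth, R. J. (2020). Local nearest neighbour classification with applications to semi-supervised learning. *Ann. Statist.* **48** 1789–1814.

Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. In *Advances in Neural Information Processing Systems* **27**.

Cline, D. B. H. (1988). Admissible kernel estimators of a multivariate density. *Ann. Statist.* **16** 1421–1427.

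Cohen, A. (1966). All admissible linear estimates of the mean vector. *Ann. Math. Statist.* **37** 458–463.

Cover, T. M. and Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* **13** 21–27.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley, Hoboken.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

Fix, E. and Hodges, J. L. (1951). Discriminatory analysis, nonparametric discrimination: Consistency properties. Technical Report 4, USAF School of Aviation Medicine.

Hall, P., Park, B. U. and Samworth, R. J. (2008). Choice of neighbor order in nearest-neighbor classification. *Ann. Statist.* **36** 2135–2152.

Haussler, D., Littlestone, N. and Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Inform. and Comput.* **115** 248–292.

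Lecué, G. (2007). Optimal rates of aggregation in classification under low noise assumption. *Bernoulli* **13** 1000–1022.

Okuno, A. and Shimodaira, H. (2020). Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. In *Advances in Neural Information Processing Systems* **33**.

Pestov, V. (2022). A universally consistent learning rule with a universally monotone error. *J. Mach. Learn. Res.* **23**.

Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. *Ann. Statist.* **40** 2733–2763.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 197–206.

Wolpert, D. H. (1996). The lack of a priori distinctions between learning algorithms. *Neural Comput.* **8** 1341–1390.
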